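# A SHORT PROOF OF NEAR-OPTIMAL SAMPLE COMPLEXITY FOR PAC SUBMODULAR MAXIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Why does greedy selection from random candidates keep the full $1-1/e$ ratio with high probability? A recent paper proves that a singleton scan followed by such selections returns a set of value at least $(1-1/e)\,\mathrm{OPT}_k-\varepsilon$ with probability $1-\delta$, using $\widetilde O(nk^2/\varepsilon^2)$ noisy marginal observations. We give a short, elementary proof of this theorem for the same algorithm, constants and parameter range. Thresholding the marginal gains reduces one round to a single question: does the sample hit a fixed set? The resulting moment bound applies directly to the labels that the algorithm draws. It replaces the extreme-point reduction, differential inequality, hit-count estimate and auxiliary-sample coupling of the original analysis. The proof also shows that the candidate sampling rate can be reduced by a factor of at least $8/3$.

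## 1 INTRODUCTION

Let $f$ be a normalized monotone submodular function on $[n]$, and put $O=\max_{|S|\le k}f(S)$ and $\rho=1-1/e$. From noisy marginal gains, we seek a set $C$ of at most $k$ labels such that

$$\mathbb P_f\{f(C)\ge \rho O-\varepsilon\}\ge 1-\delta. \tag{1}$$

Anonymous (2027), called *the source* below, achieves (1) with $\widetilde O(nk^2/\varepsilon^2)$ observations and no bound on the values of $f$. Its proof compares two quantities at the scale of the largest singleton value $a$. An initial scan, together with the slack in the greedy recurrence, creates a reserve of $a/(2e)$. The cumulative signed loss from sampling candidates stays below that reserve with high probability. We keep this accounting, which is due to the source. Nearly all the work lies in bounding the sampling loss, and we do that differently.

**Reduction to a hitting probability.** The source proves an exponential-moment bound of exactly one for the maximum of a fixed number of draws from the top $k$ marginals. The algorithm makes a random number of such draws, so a coupling and a separate tail estimate are needed to apply the bound. A moment bound of $1+1/(2k)$ per round is enough, however, and this bound can be proved for the actual sample. For marginals in $\{0,1\}$ it follows from the probability of missing a set. General marginals are averages of their level sets, so Jensen's inequality does the rest.

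**What the proof removes.** Table 1 compares the two arguments. Section 4 contains the whole proof of the upper bound. Its probabilistic tools are the inequalities of Jensen and Markov, the Gaussian tail bound and the union bound.

Table 1: Steps in the two proofs of Theorem 1. Locations in the middle column refer to the source.

| Step | Anonymous (2027) | This paper |
|---|---|---|
| Moment of a maximum | Extreme points of a moment polytope, a differential inequality, a discretization limit (Lemma 3) | Zero–one case, then Jensen |
| Transfer to the actual draws | Changing top-$k$ sets, a binomial tail bound in each round, ghost samples, an enlarged filtration (Section 4.2, Appendix A.1) | Not needed |
| Reserve | A power-series comparison, a second bound on $(1-1/k)^{k-1}$, minimization over $O$ (Section 4.3, Appendix A.2) | One chain of inequalities, (12) |
| Full scans and $k=1$ | Separate arguments (Appendix D.2, Section 4.3) | The same recurrence |

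## 2 MODEL AND SAMPLE-COMPLEXITY RESULTS

Let $\mathcal F_n$ consist of the monotone submodular functions $f:2^{[n]}\to\mathbb R_{\ge0}$ with $f(\varnothing)=0$. Write $\Delta(S,i)=f(S\cup\{i\})-f(S)$, which is zero for $i\in S$. One *observation* of a pair $(S,i)$ with $i\notin S$ is $\Delta(S,i)$ plus fresh independent $N(0,1)$ noise. Pairs may be chosen adaptively, and $T$ denotes the total number of observations.

Call an algorithm *$(\varepsilon,\delta)$-correct* if, on every $f\in\mathcal F_n$, it almost surely stops with $|C|\le k$ and it satisfies (1). Logarithms are to base $e$. Both theorems below are the source's, under the same numbers.

**Theorem 1 (Uniform upper bound).** *Let $1\le k\le n$, $0<\varepsilon\le1$ and $0<\delta\le1/2$. For $k<n$, define*

$$r=\lceil 4e\log(3/\delta)\rceil,\quad L=\max\{2r,\,8\log(3k/\delta)\},\quad s=\lceil nL/k\rceil,\quad \tau=\frac{\varepsilon}{2k},$$

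$$Q=\begin{cases}nk-k(k-1)/2,& s\ge n,\\ n+(k-1)s,& s<n,\end{cases}\qquad
b=\begin{cases}\lceil 2\tau^{-2}\log(2Q/\delta)\rceil,& s\ge n,\\ \lceil 2\tau^{-2}\log(6Q/\delta)\rceil,& s<n.\end{cases} \tag{2}$$

*Then Algorithm 1 is $(\varepsilon,\delta)$-correct. It makes no observations when $k=n$, and otherwise makes at most*

$$Qb=O\!\left(\frac{nk^2}{\varepsilon^2}\,\log\frac k\delta\,\log\frac{n\log(k/\delta)}{\delta}\right). \tag{3}$$

**Theorem 2 (Modular lower bound).** *Let $0<\varepsilon\le1$, $0<\delta\le0.05$ and $1\le k\le n/8$. For each $(\varepsilon,\delta)$-correct algorithm, some modular $f\in\mathcal F_n$ has $\mathbb E_fT\ge nk^2/(128\varepsilon^2)$.*

Our contribution is the proof of Theorem 1. Section 5 restates the source's argument for Theorem 2, so that both sides of the near-optimality claim can be checked here.

## 3 A SINGLETON SCAN AND RANDOM CANDIDATES

**Algorithm 1 (Anonymous, 2027).** If $k=n$, output $[n]$. Otherwise start from $S_0=\varnothing$ and perform the following steps for $j=0,\dots,k-1$.

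1. If $j=0$ or $s\ge n$, let $R_j=[n]$. Otherwise let $R_j$ be the set of labels appearing in $s$ independent uniform draws from $[n]$.
2. For each $i\in D_j=R_j\setminus S_j$, estimate $\Delta(S_j,i)$ by the mean of $b$ fresh observations.
3. Form $S_{j+1}$ by adding the label of $D_j$ with the largest estimate, with ties resolved by label. If $D_j$ is empty, add the smallest label outside $S_j$.

Output $C=S_k$.

When $k=n$ the output is optimal by monotonicity, so assume $k<n$. The algorithm runs in polynomial time, selects $k$ labels and computes at most $Q$ estimates. In both branches,

$$Q\le n+(k-1)s\le n(L+2)=O(n\log(k/\delta)),\qquad b\le 1+8k^2\varepsilon^{-2}\log(6Q/\delta).$$

This gives (3). It remains to prove (1).

## 4 CONTROLLING THE TRAJECTORY THROUGH LEVEL SETS

Fix $f$ and an optimal set $A$. By monotonicity we may take $|A|=k$. Put $a=\max_i f(\{i\})$. For every $S$, monotonicity and submodularity imply

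$$0\le\Delta(S,i)\le a,\qquad O-f(S)\le f(S\cup A)-f(S)\le\sum_{i\in A}\Delta(S,i). \tag{4}$$

In particular $a\le O\le ka$. The claim is trivial for $a=0$, so assume $a>0$.

**Proof mechanism.** Let $q=1-1/k$, with $q^0=1$ also when $k=1$, and define

$$\mu_j=\frac1k\sum_{i\in A}\Delta(S_j,i),\qquad M_j=\max_{i\in R_j}\Delta(S_j,i),\qquad X=\sum_{j=1}^{k-1}q^{k-1-j}(\mu_j-M_j). \tag{5}$$

The classical greedy analysis needs a gain of $\mu_j$ in round $j$, while the sample offers $M_j$. We show that the accumulated difference $X$ rarely exceeds $a/(2e)$, and that the first round leaves this much to spare.

### 4.1 AN EXPONENTIAL MOMENT FOR THE ACTUAL SAMPLE

**Lemma 3 (One round).** *Let $v\in[0,1]^n$, and let $\mu$ be the average of $v$ over a fixed set of $k$ labels. Let $L>0$, and let $M$ be the largest value of $v$ on $s\ge nL/k$ independent uniform draws from $[n]$. For every $h\ge0$,*

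$$\mathbb E\,e^{h(\mu-M)}\le 1+e^{h-L}. \tag{6}$$

*Proof.* Suppose first that $v\in\{0,1\}^n$. At least $k\mu$ labels have value one, so $\mathbb P\{M=0\}\le(1-k\mu/n)^s\le e^{-L\mu}$. Hence

$$\mathbb E\,e^{h(\mu-M)}=e^{h\mu}\big[e^{-h}+(1-e^{-h})\,\mathbb P\{M=0\}\big]\le e^{h(\mu-1)}+(1-e^{-h})\,e^{(h-L)\mu}.$$

The right side is a convex function of $\mu\in[0,1]$. It equals $1$ at $\mu=0$ and is at most $1+e^{h-L}$ at $\mu=1$. This proves (6) for zero–one vectors.

For general $v$ and $t\in[0,1]$, let $\mu^{(t)}$ and $M^{(t)}$ be the average and the sample maximum of the zero–one vector $(\mathbf 1\{v_i>t\})_i$, using the same labels and draws. Since $M^{(t)}=\mathbf 1\{M>t\}$, we have $\mu-M=\int_0^1(\mu^{(t)}-M^{(t)})\,dt$. Jensen's inequality in $t$ gives

$$\mathbb E\,e^{h(\mu-M)}\le\int_0^1\mathbb E\,e^{h(\mu^{(t)}-M^{(t)})}\,dt\le1+e^{h-L}. \qquad\square$$

### 4.2 BOUNDING THE SAMPLING LOSS AND THE NOISE

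Put $\lambda=2e\log(3/\delta)$. Because $8\ge2e+1$,

$$L\ge8\log(3k/\delta)\ge\lambda+\log(2k). \tag{7}$$

Suppose $s<n$. Given the history before a round $j\ge1$, the set $S_j$ is fixed and the new draws are independent and uniform. Apply Lemma 3 with $v_i=\Delta(S_j,i)/a$ and $h=\lambda q^{k-1-j}\le\lambda$:

$$\mathbb E\big[e^{\lambda q^{k-1-j}(\mu_j-M_j)/a}\,\big|\,\text{history}\big]\le1+e^{\lambda-L}\le1+\frac1{2k}.$$

The earlier terms of $X$ are determined by this history, so the tower rule gives $\mathbb E\,e^{\lambda X/a}\le(1+\frac1{2k})^{k-1}\le\sqrt e<2$. By Markov's inequality,

$$\mathbb P\{X>a/(2e)\}\le2e^{-\lambda/(2e)}=2\delta/3. \tag{8}$$

If instead $s\ge n$, then $M_j\ge\mu_j$ in every round and $X\le0$ surely.

Given everything that precedes its batch, an estimate errs by more than $\tau$ with probability at most $2e^{-b\tau^2/2}$. By (2), the sum of these probabilities over at most $Q$ estimates is at most $\delta/3$ when $s<n$, and at most $\delta$ when $s\ge n$. In either branch, therefore, with probability at least $1-\delta$,

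$$X\le\frac a{2e}\quad\text{and every estimate is accurate to within }\tau. \tag{9}$$

### 4.3 THE FIRST ROUND COVERS THE SAMPLING LOSS

Assume (9). Round $j$ then gains at least $M_j-2\tau$. Indeed, selected labels have marginal zero, so $M_j$ is attained in $D_j$ when $D_j\ne\varnothing$, and $M_j=0$ otherwise.

Write $g_j=O-f(S_j)$. Since $M_0=a$, we have $g_1\le O-a+2\tau$. For $j\ge1$, (4) gives $\mu_j\ge g_j/k$, so

$$g_{j+1}\le g_j-M_j+2\tau\le qg_j+(\mu_j-M_j)+2\tau. \tag{10}$$

Iterating, and using $q\le1$ and $2k\tau=\varepsilon$,

$$g_k\le q^{k-1}(O-a)+X+\varepsilon. \tag{11}$$

Next, $q^{k-1/2}\le1/e$. This is clear for $k=1$. For $k\ge2$, Jensen's inequality gives $\log(1/q)=\int_{k-1}^k dt/t\ge1/(k-\tfrac12)$. Also $0\le1-a/O\le q$, because $a\le O\le ka$. Thus

$$q^{k-1}\Big(1-\frac aO\Big)\le q^{k-1/2}\sqrt{1-\frac aO}\le\frac1e\Big(1-\frac a{2O}\Big). \tag{12}$$

Substituting (12) and (9) into (11) yields

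$$O-f(C)\le\Big(\frac Oe-\frac a{2e}\Big)+\frac a{2e}+\varepsilon=\frac Oe+\varepsilon.$$

This proves (1), and with it Theorem 1. $\square$

### 4.4 OTHER FEEDBACK AND FEWER CANDIDATES

The first corollary recovers Corollaries 5 and 6 of the source. The second lowers its sampling rate.

**Corollary 4 (Exact and sub-Gaussian feedback).** *Run with exact marginals, Algorithm 1 makes $O(n\log(k/\delta))$ queries and achieves $f(C)\ge\rho O$ with probability at least $1-\delta$. Theorem 1 also holds for any noise $Z$ satisfying $\mathbb E[e^{tZ}\mid\text{past, query}]\le e^{t^2/2}$ for all real $t$.*

*Proof.* With exact marginals there are at most $Q$ queries, and Section 4.3 applies with $\tau$ and $\varepsilon$ replaced by zero. For the second claim, the noise enters the proof only through the tail bound $2e^{-b\tau^2/2}$. That bound follows from the stated condition by the tower rule and Markov's inequality at $t=\pm\tau$. $\square$

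**Corollary 5 (A smaller sampling rate).** *Theorem 1 remains true when $L$ is replaced by $L_0=2e\log(3/\delta)+\log(2k)$ and $s,Q,b$ are defined from $L_0$. Moreover, $L_0\le3L/8$.*

*Proof.* Correctness used only $L\ge\lambda+\log(2k)$, and the cost bound used only $L=O(\log(k/\delta))$. Finally, $\lambda\le r/2\le L/4$ and $\log(2k)\le L/8$. $\square$

## 5 THE MATCHING LOWER BOUND

This section condenses Appendix B of the source, which follows the coordinatewise method of Castro (2014). It uses one published result (Kaufmann et al., 2016, Lemma 1 and the remark following it). Let $\nu,\nu'$ be bandit models whose corresponding arm distributions are mutually absolutely continuous. Suppose an algorithm stops almost surely in both, after $N_i$ draws of arm $i$. Then every event $E$ determined at the stopping time satisfies

$$|\mathbb P_\nu(E)-\mathbb P_{\nu'}(E)|\le\Big(\tfrac12\sum_i\mathbb E_\nu[N_i]\,\mathrm{KL}(\nu_i,\nu_i')\Big)^{1/2}. \tag{13}$$

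Conditioning on the random seed and applying Jensen's inequality extends (13) to randomized algorithms.

*Proof of Theorem 2.* Put $d=4\varepsilon/k$ and $f_G(S)=d|S\cap G|$. An observation of $(S,i)$ has law $N(d\mathbf 1\{i\in G\},1)$ regardless of $S$, so each $f_G$ is a bandit model. For $i\notin G$, (13) gives

$$\mathbb P_{G\cup\{i\}}\{i\in C\}\le\mathbb P_G\{i\in C\}+\frac d2\sqrt{\mathbb E_GN_i}. \tag{14}$$

Average (14) over a uniform $(k-1)$-set $G$ and a uniform label $i$ among the $m=n-k+1$ labels outside it. Then $H=G\cup\{i\}$ is a uniform $k$-set, and given $H$, the label $i$ is uniform in $H$.

The optimum of $f_H$ is $4\varepsilon$, so a successful output has $|C\cap H|\ge(\rho-1/4)k$. The left side of (14) therefore averages to at least $0.95(\rho-1/4)>1/3$. Let $\overline T$ be the average of $\mathbb E_GT$. On the right side, $|C|\le k$, $\sum_iN_i=T$ and concavity of the square root give

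$$\frac13\le\frac km+\frac d2\sqrt{\overline T/m}.$$

Since $m\ge7n/8\ge7k$,

$$\overline T\ge\frac{4m}{d^2}\Big(\frac13-\frac17\Big)^2\ge\frac{nk^2}{126\,\varepsilon^2}.$$

Some $G$ has $\mathbb E_GT\ge\overline T$, which proves the theorem. $\square$

## 6 RELATED ANALYSES OF RANDOM-CANDIDATE GREEDY

**The original proof.** Anonymous (2027) gives the only earlier proof of Theorem 1 known to us. We take from it the algorithm, the idea of summing signed deficits through conditional exponential moments, and their cancellation against the reserve $a/(2e)$. Inequality (12) is a shorter derivation of that same reserve. Our Lemma 3 replaces the source's moment lemma together with its coupling. It does not reprove that lemma, which concerns draws from the reference population alone and has no additive term.

**Stochastic greedy.** The underlying recurrence is due to Nemhauser et al. (1978). Mirzasoleiman et al. (2015, Lemma 2) compare a random sample with a fixed optimal set, bound the probability of missing it, and use concavity to bound the expected gain. Our fixed reference set and miss-probability estimate come from their proof, and Lemma 3 can be read as an exponential-moment version of their lemma. Hassidim & Singer (2017) obtain high-probability guarantees for large $k$ with a loss in the coefficient. Such a loss does not give (1) when $O$ is unbounded.

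**Level sets and convexity.** Writing a vector as an integral of its level sets is classical and underlies the extension of Lovász (1983). Bounding a convex exponential expression by its endpoint values is familiar from Hoeffding (1963). Our contribution is to apply these devices to the deficit $\mu-M$ of the actual sample.

**Discussion.** The term $e^{h-L}$ in (6) accounts for a round in which the sample misses the optimal set altogether. Keeping this event inside the moment bound is what removes the need to count hits or extend the sample. Its total cost is a factor below two in (8). We do not revisit the source's amplitude-restricted bounds, and the logarithmic gap between Theorems 1 and 2 is unchanged.
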